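# Extremal Hierarchical Clustering Given Distance Intervals: A Proof by a Single Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers hierarchical clustering when each distance is known only through a lower and an upper bound. The main theorem of Huang and Ribeiro states that every method satisfying their axioms of value and transformation lies between two explicit methods, cluster-and-combine and combine-and-cluster. The goal is to prove this theorem directly from the axioms. Each inequality takes one paragraph. For the lower bound we cut the data into two blocks and map them onto a two-node space. For the upper bound we map two-node spaces into the data. The minimum separation theorem, the quotient space, and the case analysis of the original proof are not needed. The argument also closes a gap, since a four-node example shows that an intermediate claim of the original proof is false.

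## I. Introduction

Distances that are expensive to compute can often be bounded cheaply from both sides. A clustering method then receives an interval for each pair of nodes, and it must decide from these intervals the resolution at which the two nodes join a common cluster. It is natural to ask how much freedom is left in this decision once basic consistency requirements are imposed.

For exact distances there is none: Carlsson and Mémoli [1] characterized single linkage by three axioms. For asymmetric networks, Carlsson, Mémoli, Ribeiro, and Segarra [2] showed that two axioms confine every method between two extremal ones. Huang and Ribeiro [3] formulated the corresponding axioms for intervals. These say that (A1) the nodes of a two-node space merge at a fixed weighted average of their bounds, and (A2) shrinking the data cannot delay a merger. Their main result [3, Theorem 3] again confines every method between two extremal ones.

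The difficult half of that result is the lower bound. Its proof in [3], the only earlier one known to us, has three parts. A minimum separation property is derived from the axioms (Theorem 2). A space of equivalence classes is constructed, given new distance bounds, and compared with the data. Finally, the separation of this space is estimated (Fact 1) through a case analysis on twelve chain costs (Fact 2).

The goal of this paper is to replace all three parts by one map to a two-node space. The contributions are: (i) A short, self-contained proof of [3, Theorem 3] at full strength. (ii) A counterexample to [3, Fact 1], which shows that the earlier proof needs repair. (iii) As by-products, the least method under each of the three alternative transformation axioms proposed in [3].

The tools are not new. Our cut is the threshold cut behind the duality between bottleneck paths and cuts; see Edmonds and Fulkerson [4]. Maps onto two-node spaces are used for auxiliary results in [2, Theorem 2] and [3, Theorem 2], and Culbertson, Guralnik, and Stiller [5] describe single linkage through such maps. The argument closest to ours is that of Mémoli and Pinto [6, Section 3], who bound functors on directed graphs by collapsing a component and its complement to two vertices. The observation made here is that one suitably chosen cut meets both conditions of the transformation axiom for intervals, and gives the sharp bound at once. Our proof of the upper bound is essentially that of [3]. None of these results is assumed below.

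We first fix notation (Section II), state the axioms (Section III), and define the two methods (Section IV). We then prove the theorem (Section V). The counterexample (Section V-A) and the alternative axioms (Section V-B) come afterwards and play no role in the proof.

## II. Preliminaries

A *dissimilarity* on a finite set $X$ is a symmetric function $X\times X\to\mathbb R_+$ that vanishes exactly on the diagonal. The inputs are triplets $I_X=(X,\underline d_X,\bar d_X)$, where $\underline d_X$ and $\bar d_X$ are dissimilarities such that $\underline d_X\le d_X\le\bar d_X$ for some metric $d_X$. For $0<\underline d\le\bar d$, we write $\Delta_2(\underline d,\bar d)$ for the input with two nodes $p,q$ and bounds $\underline d,\bar d$ between them.

### A. Ultrametrics

An *ultrametric* is a dissimilarity $u$ with $u(x,x'')\le\max\big(u(x,x'),u(x',x'')\big)$ for all $x,x',x''$. A *hierarchical clustering method* $\mathcal H$ assigns to each input $I_X$ an ultrametric $u_X$ on $X$. The value $u_X(x,x')$ is read as the resolution at which $x$ and $x'$ merge.

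### B. Chains and Chain Costs

A *chain* from $x$ to $x'$ is a sequence $C(x,x')=[x=x_0,\dots,x_l=x']$ with $l\ge1$ and repetitions allowed. Its *links* are the pairs $(x_i,x_{i+1})$. By induction on $l$, any ultrametric $u$ satisfies

$$u(x,x')\le\max_i u(x_i,x_{i+1}). \tag{1}$$

The *single linkage* of a dissimilarity $w$ is

$$\mathrm{SL}(w)(x,x'):=\min_{C(x,x')}\ \max_i\ w(x_i,x_{i+1}). \tag{2}$$

The minimum is attained because $w$ takes finitely many values. It is positive for $x\ne x'$ because some link must join distinct nodes. The *minimum lower and upper chain costs* of $I_X$ are $\underline c_X:=\mathrm{SL}(\underline d_X)$ and $\bar c_X:=\mathrm{SL}(\bar d_X)$.

Throughout, fix a confidence parameter $\alpha\in[0,1]$ and set

$$\hat d_X:=\alpha\bar d_X+(1-\alpha)\underline d_X,\qquad \hat c_X:=\alpha\bar c_X+(1-\alpha)\underline c_X .$$

The one-link chain shows that $\mathrm{SL}(w)\le w$. Hence

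$$\hat c_X\le\hat d_X. \tag{3}$$

On a two-node set $\mathrm{SL}(w)=w$. In particular, $\hat c(p,q)=\hat d(p,q)=\delta$ in $\Delta_2(\delta,\delta)$.

## III. Axioms of Value and Transformation

Following [3], a map $\phi:X\to Y$ between inputs $I_X$ and $I_Y$ is *$\alpha$-distance-reducing* if, for all $x,x'\in X$,

$$\hat d_X(x,x')\ge\hat d_Y(\phi(x),\phi(x')), \tag{4}$$

$$\hat c_X(x,x')\ge\hat c_Y(\phi(x),\phi(x')). \tag{5}$$

A method is *admissible* if it satisfies the following two axioms.

*(A1) Axiom of Value.* The output on $\Delta_2(\underline d,\bar d)$ has $u_{p,q}(p,q)=\alpha\bar d+(1-\alpha)\underline d$.

*(A2) Axiom of Transformation.* If $\phi:X\to Y$ is $\alpha$-distance-reducing, then $u_X(x,x')\ge u_Y(\phi(x),\phi(x'))$ for all $x,x'\in X$.

## IV. Admissible Ultrametrics

The *combine-and-cluster* method $\mathcal H^{\rm CO}$ and the *cluster-and-combine* method $\mathcal H^{\rm CL}$ have outputs

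$$u_X^{\rm CO}:=\mathrm{SL}(\hat d_X),\qquad u_X^{\rm CL}:=\mathrm{SL}(\hat c_X).$$

The next statement is [3, Propositions 1 and 2]. We include it to show that the bounds of Section V are attained.

**Proposition 1.** *Both $\mathcal H^{\rm CO}$ and $\mathcal H^{\rm CL}$ are admissible methods.*

**Proof:** Reversing and concatenating chains shows that $\mathrm{SL}(w)$ is an ultrametric. Axiom (A1) holds because $\mathrm{SL}(w)=w$ on two nodes. A map $\phi$ sends chains to chains. It does not increase the largest $\hat d$-value of a link if (4) holds, nor the largest $\hat c$-value if (5) holds. This gives (A2) for $\mathcal H^{\rm CO}$ and $\mathcal H^{\rm CL}$, respectively. ∎

## V. Extremal Ultrametrics

We now show that no admissible method leaves the range between these two.

**Theorem 1** ([3, Theorem 3]). *Let $0\le\alpha\le1$, let $\mathcal H$ satisfy (A1)–(A2), and let $u_X$ be its output on an arbitrary input $I_X$. Then, for all $x,x'\in X$,*

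$$u_X^{\rm CL}(x,x')\le u_X(x,x')\le u_X^{\rm CO}(x,x').$$

All three terms vanish when $x=x'$, so assume $x\neq x'$.

**Proof of $u_X^{\rm CL}(x,x')\le u_X(x,x')$:** Put $\delta:=u_X^{\rm CL}(x,x')>0$. Let $S$ be the set of nodes that can be reached from $x$ by a chain whose links all have $\hat c_X<\delta$. Then $x\in S$, and $x'\notin S$ by the definition of $\delta$. For $y\in S$ and $z\notin S$ we have

$$\hat d_X(y,z)\ge\hat c_X(y,z)\ge\delta .$$

The first inequality is (3), and the second holds because otherwise a chain reaching $y$ would extend to $z$. Hence the map from $I_X$ to $\Delta_2(\delta,\delta)$ that sends $S$ to $p$ and $X\setminus S$ to $q$ satisfies (4) and (5): their right sides equal $\delta$ for pairs split by $S$, and $0$ for all other pairs. By (A2) and (A1), $u_X(x,x')\ge u_{p,q}(p,q)=\delta$. ∎

**Proof of $u_X(x,x')\le u_X^{\rm CO}(x,x')$:** For distinct $y,z\in X$ put $\delta:=\hat d_X(y,z)$. The map $p\mapsto y$, $q\mapsto z$ from $\Delta_2(\delta,\delta)$ to $I_X$ satisfies (4) with equality, and satisfies (5) by (3). So (A2) and (A1) give $u_X(y,z)\le\delta$. Thus $u_X\le\hat d_X$ on all pairs. By (1), every chain from $x$ to $x'$ satisfies

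$$u_X(x,x')\le\max_i u_X(x_i,x_{i+1})\le\max_i\hat d_X(x_i,x_{i+1}).$$

Minimizing over chains gives the claim. ∎

**Remark 1.** The minimum separation property [3, Theorem 2] says that $u_X(x,x')\ge\min_{y\ne z}\hat c_X(y,z)$ for $x\ne x'$. It is an ingredient of the proof in [3]. Here it is a consequence of the lower bound, since every chain from $x$ to $x'$ has a link joining distinct nodes.

### A. A Counterexample to the Quotient Estimate

Given a resolution $\delta$, the proof in [3] forms the set $Z$ of classes of the relation $u_X^{\rm CL}\le\delta$. It defines $\underline d_Z(z,z')$ and $\bar d_Z(z,z')$ as the least values of $\underline c_X$ and of $\bar c_X$ between the classes $z$ and $z'$. Fact 1 of [3] then asserts that $\hat c_Z(z,z')>\delta$ for all $z\ne z'$.

**Proposition 2.** *This assertion fails for every $0<\alpha<1$.*

**Proof:** Write $\beta:=1-\alpha$ and give $X=\{x_1,x_2,x_3,x_4\}$ the following bounds.

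| pair | $x_1x_2$ | $x_2x_3$ | $x_3x_4$ | $x_1x_4$ | $x_1x_3$ and $x_2x_4$ |
|---|---|---|---|---|---|
| $\underline d_X$ | $3$ | $3-2\alpha$ | $3$ | $3-\alpha$ | $3$ |
| $\bar d_X$ | $3$ | $3+2\beta$ | $3+\beta$ | $3+2\beta$ | $3+2\beta$ |
| $\hat d_X$ | $3$ | $3$ | $3+\alpha\beta$ | $3+\alpha\beta$ | $3+2\alpha\beta$ |

The bounds are positive and enclose the metric with all distances equal to $3$, so this is a valid input. Each bound takes its largest value on all but two disjoint pairs, and is therefore an ultrametric. By (1) and (2), $\underline c_X=\underline d_X$ and $\bar c_X=\bar d_X$, so $\hat c_X=\hat d_X$.

The last row shows that $u_X^{\rm CL}(x_1,x_4)=3+\alpha\beta$, and that the classes at $\delta=3$ are $z=\{x_1,x_2,x_3\}$ and $z'=\{x_4\}$. The quotient is $\Delta_2(3-\alpha,\,3+\beta)$. Hence

$$\hat c_Z(z,z')=\alpha(3+\beta)+\beta(3-\alpha)=3,$$

which does not exceed $\delta$. ∎

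The step that fails in [3] is the assumption that two nodes of one class have $\hat c_X\le\delta$. They are only joined by a chain of such links, and in the example $\hat c_X(x_1,x_3)>3$. The quotient loses information because it minimizes the two bounds separately, at different pairs of nodes. The proof of Theorem 1 never separates them: conditions (4) and (5) involve only the combined quantities, so the target interval can be the single value $\delta$.

### B. Other Constructions of the Axiom of Transformation

Three variants of (A2) are proposed in [3, Section V-B]. Each requires the conclusion of (A2) for a different family of maps:

- (A2$^{\rm d}$), for all maps satisfying (4).
- (A2$^{\rm c}$), for all maps satisfying (5).
- (A2′), for all maps that increase neither the lower nor the upper bound of any pair.

The first two variants each determine a single method.

**Corollary 1.** *The only method satisfying (A1) and (A2$^{\rm d}$) is $\mathcal H^{\rm CO}$. The only method satisfying (A1) and (A2$^{\rm c}$) is $\mathcal H^{\rm CL}$.*

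**Proof:** The proof of Proposition 1 shows that each method satisfies its variant. Both variants imply (A2), so Theorem 1 applies. Under (A2$^{\rm d}$), the first half of its proof, with $\delta=u_X^{\rm CO}(x,x')$ and $\hat d_X$ in place of $\hat c_X$, gives $u_X\ge u_X^{\rm CO}$. Under (A2$^{\rm c}$), the second half, with $\hat c_X$ in place of $\hat d_X$, gives $u_X\le u_X^{\rm CL}$. ∎

Whether $\mathcal H^{\rm CL}$ remains the least method under (A2′) is left open in [3]. To answer this, take a nonempty proper subset $S\subset X$. Let $\underline m(S)$ and $\bar m(S)$ be the least values of $\underline d_X$ and $\bar d_X$ on $S\times(X\setminus S)$, and call $\alpha\bar m(S)+(1-\alpha)\underline m(S)$ the *value* of $S$. For $x\neq x'$, let $v_X(x,x')$ be the largest value of a set that separates them, that is, contains exactly one of them. Put $v_X(x,x):=0$.

**Proposition 3.** *The assignment $I_X\mapsto v_X$ is the least method satisfying (A1) and (A2′). For every $0<\alpha<1$ it lies strictly below $\mathcal H^{\rm CL}$ on some pair of nodes of some input.*

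**Proof:** The function $v_X$ is a dissimilarity. A set separating $x$ from $x''$ also separates $x'$ from one of them, so $v_X$ is an ultrametric. Axiom (A1) is immediate. If $\phi$ increases neither bound, the preimage of a set separating $\phi(x)$ from $\phi(x')$ separates $x$ from $x'$ and has no smaller value. This gives (A2′).

Let $u_X$ be the output of any method satisfying (A1) and (A2′). Collapsing $S$ and $X\setminus S$ to the two nodes of $\Delta_2(\underline m(S),\bar m(S))$ increases neither bound. So $u_X(x,x')$ is at least the value of every $S$ separating $x$ from $x'$, and $u_X\ge v_X$.

Finally, in the example of Proposition 2, let $x_1\in S$ and $x_4\notin S$. Then $\underline m(S)\le3-\alpha$. If $S$ separates $x_1$ from $x_2$, or $x_3$ from $x_4$, then $\bar m(S)\le3+\beta$ and the value of $S$ is at most $3$. Otherwise $S=\{x_1,x_2\}$, whose value is $\alpha(3+2\beta)+\beta(3-2\alpha)=3$. Therefore $v_X(x_1,x_4)=3<3+\alpha\beta=u_X^{\rm CL}(x_1,x_4)$. ∎

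## VI. Conclusions

Both extremal bounds for clustering with distance intervals come from comparing the data with a two-node space. A map into the data is constrained by the larger quantity $\hat d_X$, and this yields combine-and-cluster. A map out of the data is constrained by the smaller quantity $\hat c_X$, and this yields cluster-and-combine. The same two comparisons identify the least method under each alternative transformation axiom.
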